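\documentclass[a4paper,leqno]{amsart}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,bbm}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\Lat}{\operatorname{Lat}}
\newcommand{\tr}{\operatorname{tr}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Krylov solvability and approximation of the inverse]
{On Krylov solvability without polynomial approximation of the inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct a bounded invertible operator $A$ on Hilbert space such that $Af=g$ is Krylov-solvable for every datum $g$, whereas some problem for $A\oplus A$ is not. The operators $A$ and $A^{-1}$ have the same invariant subspaces, and yet $A^{-1}$ is not in the weak closure of the polynomials in $A$. Such operators occur among the arbitrarily small Schatten-$p$ perturbations, $p>1$, of any unitary operator whose spectrum is the whole circle. We also find the exact threshold for the class of invertible operators $N+Q$ with $N$ normal, $NQ=QN$, and $Q^r=\mathbb{O}$: Krylov solvability of all problems for the $k$-fold direct sum forces weak polynomial approximability of the inverse, throughout this class, if and only if $r\leqslant(k+1)(k+2)/2$.
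\end{abstract}


\keywords{inverse linear problems, Krylov solvability, invariant subspaces, weakly closed algebras, spectral operators, spectral synthesis, GMRES}

\maketitle

\section{Introduction and outlook}

A Krylov subspace method looks for the solution of a linear equation among the vectors obtained by applying polynomials in the operator to the datum. For an invertible matrix nothing is lost by this restriction, because the inverse is itself such a polynomial, and the theory is mainly concerned with the speed of convergence \cite{Saad,LS}. In infinite dimensions the solution may be out of reach of all such vectors, and one must first understand when this happens.

To set the terminology, let $A$ be a bounded operator on a Hilbert space $\cH$. Assume that $A$ is \emph{invertible}, meaning that it has a bounded and everywhere defined inverse, and consider the problem
\begin{equation}\label{eq:problem}
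 Af\;=\;g\,.
\end{equation}
Following Caruso, Michelangeli, and Novati \cite{CMN}, we call \eqref{eq:problem} \emph{Krylov-solvable} if $f$ lies in the closure of
\[
 \mathcal{K}(A,g)\;:=\;\mathrm{span}\{g,Ag,A^2g,\dots\}\,.
\]

In \cite{CMN} this property was shown to be equivalent, for an individual datum, to the triviality of the `Krylov intersection'. The same work pointed to the absence of a general characterisation, and began a search for classes of operators whose problems are \emph{all} Krylov-solvable, later continued in \cite{CM-book,C23,C26}. The basic well-posed examples are the invertible self-adjoint operators and the operators of `class-$\sK$', whose spectrum does not separate the origin from infinity. Both are Krylov-solvable for a reason in which the datum plays no role: $A^{-1}$ is a limit of polynomials in $A$.

A very weak limit suffices for this argument. It is enough that $A^{-1}$ belong to $\mathcal{W}(A)$, the closure of the polynomials in $A$ in the weak operator topology. This suggests a candidate for the missing characterisation.

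\begin{quote}
\textbf{Question.} If $A$ is invertible and \eqref{eq:problem} is Krylov-solvable for every $g$, must $A^{-1}$ belong to $\mathcal{W}(A)$?
\end{quote}

In operator theory the question has a long history. Its hypothesis says that every closed invariant subspace of $A$ is invariant under $A^{-1}$. It is therefore the case $T=A^{-1}$ of the classical problem of whether an operator $T$ that commutes with $A$ and preserves its invariant subspaces must lie in $\mathcal{W}(A)$ \cite{RR}. For normal $A$ the answer is affirmative by Sarason's theorem \cite{Sarason}. Wogen \cite{Wogen} settled the general problem in the negative, with a nilpotent $T$. The case of the inverse has been studied since the 1970s, and various conditions ensuring $A^{-1}\in\mathcal{W}(A)$ were found by Feintuch \cite{F74,F77,F78}, Erdos \cite{Erdos}, and others \cite{LAA04,Pacheco}. To our knowledge the Question has remained undecided. (The recent construction \cite{Halmos3} of an invertible operator with no non-trivial invariant subspace, whose inverse has one, concerns a different implication and is not used here.)

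In the present work we answer the Question in the negative, and we measure how far it fails. The natural scale is the number $k$ of data that can always be treated with one and the same polynomial (Sect.~\ref{sec:classes}). The hypothesis of the Question corresponds to $k=1$, and its conclusion to all finite $k$.

We show that no level of this scale implies the next (Theorem \ref{thm:counter}). The examples have the form $N+Q$, with $N$ normal and $Q$ nilpotent and commuting with $N$, and they have exactly the same invariant subspaces as their inverses. For this class we also prove the matching positive result (Theorem \ref{thm:positive}). Together the two theorems say that, \emph{for the invertible operators $N+Q$ with $Q^r=\mathbb{O}$, level $k$ always implies $A^{-1}\in\mathcal{W}(A)$ if and only if}
\[
 r\;\leqslant\;\tfrac12(k+1)(k+2)\,.
\]
In particular, within this class the answer to the Question is affirmative for $Q^3=\mathbb{O}$ and negative for $Q^4=\mathbb{O}$.

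A second construction (Sect.~\ref{sec:unitary}) shows that counterexamples exist arbitrarily close, in any Schatten norm with exponent $p>1$, to every unitary operator whose spectrum is the whole circle. All their invariant subspaces are spanned by eigenvectors. Finally, in Section \ref{sec:gmres} we draw the consequence for GMRES: it may converge for every single datum, and make no progress at all when two suitable data are treated jointly.

\bigskip

\textbf{General notation.} Hilbert spaces are complex and separable, scalar products are anti-linear in the first entry, and operators are bounded. We write $\mathbb{N}=\{1,2,\dots\}$ and $\mathbb{N}_0=\mathbb{N}\cup\{0\}$. For $k\in\mathbb{N}\cup\{\infty\}$, $\cH^{(k)}$ and $A^{(k)}$ are the orthogonal sums of $k$ copies of $\cH$ and of $A$. For $g\in\cH^{(k)}$ we abbreviate $A^{(k)}g$ to $Ag$, so that $\langle h,Ag\rangle=\sum_i\langle h_i,Ag_i\rangle$. The set of closed invariant subspaces of $A$ is $\Lat A$, and $\|\cdot\|_p$ is the Schatten norm. The open unit disc is $\mathbb{D}$, the unit circle is $\mathbb{T}$, and $m$ is the normalised arc length on $\mathbb{T}$.

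\section{Simultaneous Krylov solvability}\label{sec:classes}

\subsection{Definition and generalities}~

Let $k\in\mathbb{N}\cup\{\infty\}$. We say that an invertible operator $A$ on $\cH$ is of \emph{class $\sK_k$} if every problem $A^{(k)}f=g$ with $g\in\cH^{(k)}$ is Krylov-solvable. Explicitly,
\[
 \inf_{q\textrm{ polynomial}}\;\sum_{i=1}^k\|q(A)g_i-A^{-1}g_i\|^2\;=\;0\qquad\textrm{for all }g\in\cH^{(k)}\,.
\]
These classes decrease as $k$ increases, and they are preserved by similarity and by $A\mapsto-A$. We record some standard facts.
\begin{itemize}
 \item[(I)] $A\in\sK_1$ if and only if $\Lat A\subset\Lat A^{-1}$. Indeed, $\overline{\mathcal{K}(A,g)}$ is the smallest element of $\Lat A$ containing $g$.
 \item[(II)] $A\in\sK_k$ for all finite $k$ if and only if $A^{-1}\in\mathcal{W}(A)$. This follows from the definition of the strong operator topology, in which a convex set has the same closure as in the weak one.
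 \item[(III)] Likewise, $A\in\sK_\infty$ if and only if $A^{-1}$ lies in the ultraweak closure of the polynomials in $A$.
 \item[(IV)] If $0$ lies in the unbounded component of $\mathbb{C}\setminus\sigma(A)$, then $A^{-1}$ is a norm limit of polynomials in $A$ by Runge's theorem, so $A\in\sK_\infty$. This is the mechanism behind the class-$\sK$ of \cite{CMN}.
\end{itemize}

We shall work with the following dual description.

\begin{lemma}\label{lem:dual}
For an invertible operator $A$ and $k\in\mathbb{N}\cup\{\infty\}$, the following are equivalent:
\begin{itemize}
 \item[(i)] $A\notin\sK_k$;
 \item[(ii)] there are $g,h\in\cH^{(k)}$ with $\langle h,A^ng\rangle=\delta_{n,0}$ for all $n\in\mathbb{N}_0$;
 \item[(iii)] there is $g\in\cH^{(k)}$ with $\langle g,A^ng\rangle=\delta_{n,0}$ for all $n\in\mathbb{N}_0$.
\end{itemize}
\end{lemma}

\begin{proof}
For $g\in\cH^{(k)}$ let $\mathcal{M}_g$ be the closed span of $\{A^ng\,|\,n\geqslant1\}$. As $A$ is a homeomorphism, the problem with datum $g$ is Krylov-solvable if and only if $g\in\mathcal{M}_g$. Thus (iii)$\Rightarrow$(ii)$\Rightarrow$(i). If $g\notin\mathcal{M}_g$, let $g'$ be the normalised component of $g$ orthogonal to $\mathcal{M}_g$. Then $g'\in\mathbb{C}g+\mathcal{M}_g$, so $A^ng'\in\mathcal{M}_g$ for $n\geqslant1$, and $g'$ satisfies (iii).
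\end{proof}

\begin{example}\label{ex:shift}
The multiplication by $\zeta$ on $L^2(\mathbb{T},m)$ is not of class $\sK_1$: take $g=\mathbf{1}$ in (iii). Its restrictions to two complementary half-circles are of class $\sK_\infty$ by (IV). Krylov solvability is therefore easily lost in the direct sum of two \emph{different} operators. The Question is about copies of the \emph{same} operator.
\end{example}

\subsection{Blocks and their gluing}~

We shall replace each half of Example \ref{ex:shift} by an operator for which arc length on the half-circle is produced by $d$ pairs of vectors, but not by fewer. Set
\[
 I\;:=\;\{\zeta\in\mathbb{T}\,|\,\mathrm{Re}\,\zeta\geqslant0\}\,.
\]
For $d\in\{2,3,\dots\}\cup\{\infty\}$, we call an operator $B$ on $\cH$ a \emph{$d$-block} if it has the following three properties.
\begin{itemize}
 \item[(B1)] $\sigma(B)\subset\{z\in\mathbb{C}\,|\,|z|\geqslant1,\ \mathrm{Re}\,z\geqslant0\}$.
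 \item[(B2)] There are $g,h\in\cH^{(d)}$ with $\langle h,B^ng\rangle=\int_I\zeta^n\,\ud m$ for all $n\in\mathbb{Z}$.
 \item[(B3)] If $k<d$ and $g,h\in\cH^{(k)}$ satisfy $\limsup_{n\to\infty}|\langle h,B^ng\rangle|^{1/n}\leqslant1$, then $\langle h,B^ng\rangle=0$ for all $n\in\mathbb{N}_0$.
\end{itemize}

\begin{proposition}\label{prop:glue}
Let $B$ be a $d$-block and let $A:=B\oplus(-B^{-1})$. Then $A$ and $A^{-1}$ are of class $\sK_k$ for every $k<d$, and neither is of class $\sK_d$.
\end{proposition}

\begin{proof}
Exchanging the two summands shows that $A^{-1}$ is unitarily equivalent to $-A$, so it suffices to treat $A$. With $g,h$ as in (B2),
\[
 \langle h\oplus h,A^n(g\oplus g)\rangle\;=\;\int_I\big(\zeta^n+(-\overline{\zeta})^n\big)\,\ud m\;=\;\int_{\mathbb{T}}\zeta^n\,\ud m\;=\;\delta_{n,0}\,.
\]
Hence $A\notin\sK_d$ by Lemma \ref{lem:dual}.

Suppose that $A\notin\sK_k$ for some $k<d$. The same Lemma gives $g,h,g',h'\in\cH^{(k)}$ with
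\[
 \langle h,B^ng\rangle+\langle h',(-B^{-1})^ng'\rangle\;=\;\delta_{n,0}\,,\qquad n\in\mathbb{N}_0\,.
\]
By (B1) the spectral radius of $B^{-1}$ is at most one. Thus (B3) applies, and the first term vanishes for all $n\in\mathbb{N}_0$. It follows that $-B^{-1}\notin\sK_k$. This contradicts (IV), because the spectrum of $-B^{-1}$ does not meet $[0,\infty)$.
\end{proof}

\section{Normal operators with a commuting nilpotent part}\label{sec:jordan}

\subsection{Blocks on a comb}~

Our first blocks live on a family of radial segments, or teeth, attached to $I$ from the outside. The matrix elements of $q(B)$ involve the values and the derivatives of the polynomial $q$ along the teeth. Integrating the first derivative recovers the value of $q$ at the foot of a tooth. We arrange that $d$ pairs of vectors reach this derivative at a bounded cost in norm, while for fewer pairs the cost is integrable on no interval.

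The algebraic ingredient is the next Lemma, proved in Sect.~\ref{sec:matrices}. We set $n_j:=\frac12j(j+1)-1$, so that $n_1=0$ and $n_j\geqslant2$ for $j\geqslant2$.

\begin{lemma}\label{lem:J}
For each integer $d\geqslant2$ there are a finite-dimensional Hilbert space $E_d$, unit vectors $x_d,y_d\in E_d^{(d)}$, a constant $c_d$, and operators $J=J_d(\varepsilon)$ on $E_d$, continuous in $\varepsilon\in(0,\frac12]$, such that:
\begin{itemize}
 \item[(i)] $\|J^j\|\leqslant3\varepsilon^{n_j}$ for $j\geqslant1$, and $J^j=\mathbb{O}$ for $j>\frac12d(d+1)$;
 \item[(ii)] $\langle x_d,J^jx_d\rangle=\delta_{j,0}$ and $\langle y_d,J^jx_d\rangle=\delta_{j,1}$ for $j\in\mathbb{N}_0$;
 \item[(iii)] if $k<d$ and $g,h\in E_d^{(k)}$ satisfy $\langle h,J^jg\rangle=0$ for all $j\geqslant2$, then
 \[
  |\langle h,Jg\rangle|\;\leqslant\; c_d\,\varepsilon\,\|g\|\,\|h\|\,.
 \]
\end{itemize}
\end{lemma}

Choose pairwise disjoint, closed, nowhere dense sets $C_1,C_2,\ldots\subset I$ whose union $C$ has full measure in $I$. They exist by inner regularity, applied repeatedly in the complement of a countable dense subset of $I$. Put $\ell(\zeta):=1/n$ for $\zeta\in C_n$, and
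\[
 \begin{split}
 \Omega\;&:=\;\{(\zeta,t)\,|\,\zeta\in C,\ 0<t<\ell(\zeta)\}\,,\\
 \Sigma\;&:=\;\overline{\mathbb{D}}\,\cup\,\{\zeta e^t\,|\,\zeta\in C,\ 0\leqslant t\leqslant\ell(\zeta)\}\,.
 \end{split}
\]
Outside any disc of radius larger than one about the origin, only finitely many $C_n$ contribute to $\Sigma$. Hence $\Sigma$ is compact, with interior $\mathbb{D}$. It is star-shaped, so its complement is connected. By Mergelyan's theorem \cite[Theorem 20.5]{Rudin}, every function continuous on $\Sigma$ and holomorphic in $\mathbb{D}$ is a uniform limit of polynomials on $\Sigma$. This applies to all continuous functions vanishing on $\overline{\mathbb{D}}$, and we obtain:
\begin{itemize}
 \item[(M)] a finite complex measure on $\Sigma$ that annihilates the polynomials vanishes on $\Sigma\setminus\overline{\mathbb{D}}$.
\end{itemize}

Next, let $(t_n)_{n\in\mathbb{N}}$ enumerate the rationals in $(0,1)$, and define $\varepsilon:(0,1)\to(0,\frac12]$ by
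\[
 \frac{1}{\varepsilon(t)}\;:=\;2+\sum_{n=1}^\infty\frac{4^{-n}}{|t-t_n|}\,.
\]
The series is finite almost everywhere, being at most the square of the integrable function $\sum_n2^{-n}|t-t_n|^{-1/2}$. On the exceptional null set we put $\varepsilon=\frac12$. Since $1/\varepsilon$ is integrable on no interval, we have:
\begin{itemize}
 \item[(W)] if $\nu$ is continuous on an open subinterval of $(0,1)$, and $|\nu|\leqslant\varepsilon b$ almost everywhere on it for some integrable $b$, then $\nu=0$ on that subinterval.
\end{itemize}

Now fix $d\in\{2,3,\dots\}\cup\{\infty\}$. For $t\in(0,1)$ let $d(t):=d$ if $d$ is finite, and $d(t):=\lceil1/t\rceil$ if $d=\infty$. Define
\begin{equation}\label{eq:combB}
 \begin{split}
 \cH\;&:=\;\int_\Omega^\oplus E_{d(t)}\,\ud m(\zeta)\,\ud t\,,\qquad J(t)\;:=\;J_{d(t)}(\varepsilon(t))\,,\\
 (Bg)(\zeta,t)\;&:=\;\zeta e^{t}\,e^{J(t)}g(\zeta,t)\,.
 \end{split}
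\end{equation}
For finite $d$ the space is simply $L^2(\Omega;E_d)$.

Let $Z$ and $\mathbf{J}$ be the multiplications by $\zeta e^t$ and by $J(t)$. They commute, and $Z$ is normal and invertible. By Lemma \ref{lem:J}(i), $\|\mathbf{J}^j\|\leqslant3\cdot2^{-n_j}$, so $\mathbf{J}$ is quasinilpotent. In the decomposition
\begin{equation}\label{eq:NQ}
 B^{\pm1}\;=\;Z^{\pm1}+Z^{\pm1}(e^{\pm\mathbf{J}}-\mathbbm{1})
\end{equation}
the last term commutes with $Z$, and is the product of $\mathbf{J}$ and an operator commuting with $\mathbf{J}$. It is therefore quasinilpotent. For finite $d$, its powers of order greater than $\frac12d(d+1)$ vanish.

\begin{proposition}\label{prop:comb}
The operator $B$ in \eqref{eq:combB} is a $d$-block.
\end{proposition}

\begin{proof}
A commuting quasinilpotent perturbation does not change the spectrum. Thus $\sigma(B)=\sigma(Z)$, which gives (B1).

For $g,h\in\cH^{(k)}$ set
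\[
 \nu_j(\zeta,t)\;:=\;\frac1{j!}\big\langle h(\zeta,t),J(t)^jg(\zeta,t)\big\rangle\,,\qquad b(\zeta,t)\;:=\;\|g(\zeta,t)\|\,\|h(\zeta,t)\|\,,
\]
and extend these functions by zero to $\mathbb{T}\times\mathbb{R}$. Then $b$ is integrable, $|\nu_j|\leqslant3b/j!$, and
\begin{equation}\label{eq:moments}
 \langle h,B^ng\rangle\;=\;\int_C\zeta^n\int_0^\infty e^{nt}\sum_{j\geqslant0}n^j\,\nu_j(\zeta,t)\,\ud t\,\ud m(\zeta)\,,\qquad n\in\mathbb{Z}\,.
\end{equation}

To prove (B2), write $\ell=\ell(\zeta)$ and take
\[
 g(\zeta,t)\;:=\;\ell^{-1/2}\,x_{d(t)}\,,\qquad h(\zeta,t)\;:=\;\ell^{-1/2}\big(x_{d(t)}-(\ell-t)\,y_{d(t)}\big)\,,
\]
completed by zero components if $d=\infty$. Both belong to $\cH^{(d)}$. By Lemma \ref{lem:J}(ii), on $\Omega$ one has $\nu_0=1/\ell$, $\nu_1=-(\ell-t)/\ell$, and $\nu_j=0$ for $j\geqslant2$. The inner integral in \eqref{eq:moments} is then
\[
 \frac1\ell\int_0^\ell e^{nt}\big(1-n(\ell-t)\big)\,\ud t\;=\;\frac1\ell\Big[-(\ell-t)\,e^{nt}\Big]_0^\ell\;=\;1\,,
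\]
and (B2) follows.

We prove (B3) in three steps. Let $k<d$, and let $g,h\in\cH^{(k)}$ satisfy the growth condition in (B3).

\emph{Step 1. For almost every $\zeta$,}
\begin{equation}\label{eq:ode}
 \sum_{j\geqslant0}(-\partial_t)^j\,\nu_j(\zeta,\cdot)\;=\;0\qquad\textit{as a distribution on }(0,\infty)\,.
\end{equation}

Fix $s\in(0,1)$. The function $d(t)$ is bounded on $(s,1)$, so only finitely many indices $j$ occur in the region $t>s$. Define compactly supported distributions on $\mathbb{R}$ by
\[
 u_\zeta\;:=\;\sum_j(-\partial_t)^j\big(\mathbf{1}_{(s,\infty)}\,\nu_j(\zeta,\cdot)\big)\,.
\]
The contribution of the region $t>s$ to \eqref{eq:moments} is $\alpha_n:=\int_C\zeta^n\,u_\zeta[e^{n\,\cdot}]\,\ud m$. The contribution of the region $t\leqslant s$ is a matrix element of the $n$-th power of a direct summand of $B^{(k)}$ with spectral radius at most $e^s$. Therefore
\[
 \limsup_{n\to\infty}|\alpha_n|^{1/n}\;\leqslant\; e^s\,.
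\]

Let $\chi$ be a smooth function with compact support in $(-\infty,-s)$, and put
\[
 F(\zeta,\cdot)\;:=\;u_\zeta*\chi\;=\;\sum_j(-1)^j\big(\mathbf{1}_{(s,\infty)}\,\nu_j(\zeta,\cdot)\big)*\chi^{(j)}\,.
\]
Then $F$ is integrable on $C\times\mathbb{R}$ and vanishes for $t>\ell(\zeta)$. Hence the image $\mu$ of $F\,\ud m\,\ud t$ under the injective map $(\zeta,t)\mapsto\zeta e^t$ is a finite measure on $\Sigma$. Its moments are
\[
 \beta_n\;:=\;\int z^n\,\ud\mu\;=\;\alpha_n\int_{\mathbb{R}}e^{nt}\chi(t)\,\ud t\,,\qquad n\in\mathbb{N}_0\,,
\]
and they decay exponentially because of the position of the support of $\chi$. The measure $\mu':=\big(\sum_{n\geqslant0}\beta_n\overline{\zeta}^{\,n}\big)\,m$ on $\mathbb{T}$ has the same moments. By (M), applied to $\mu-\mu'$, the measure $\mu$ vanishes outside $\overline{\mathbb{D}}$. This means that $u_\zeta*\chi=0$ on $(0,\infty)$ for almost every $\zeta$.

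Letting $\chi$ run through a sequence of mollifiers that converge from the left to the Dirac mass at $-s$, we get $u_\zeta=0$ on $(s,\infty)$ for almost every $\zeta$. Taking $s=\frac12,\frac13,\dots$ proves \eqref{eq:ode}.

From now on fix $\zeta\in C$ such that \eqref{eq:ode} holds and $b(\zeta,\cdot)$ is integrable, and omit it from the notation.

\emph{Step 2. One has $\nu_j=0$ almost everywhere for all $j\geqslant2$.}

Otherwise there is $s\in(0,1)$ for which the largest index $j$ with $\nu_j\neq0$ in $L^1(s,1)$ is at least two. By \eqref{eq:ode}, on $(s,1)$ the $j$-th derivative of $\nu_j$ is a linear combination of derivatives of order less than $j$ of integrable functions. Thus $\nu_j$ agrees almost everywhere with the sum of a polynomial and of iterated primitives of integrable functions, which is continuous. Moreover $|\nu_j|\leqslant3\varepsilon b$ by Lemma \ref{lem:J}(i). By (W), $\nu_j=0$ on $(s,1)$, a contradiction.

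\emph{Step 3. Conclusion.}

Equation \eqref{eq:ode} now reads $\nu_1'=\nu_0$. Hence $\nu_1$ has an absolutely continuous representative on $(0,\infty)$, which vanishes for $t\geqslant1$. On any open interval where $d(t)$ is constant and larger than $k$, Step 2 and Lemma \ref{lem:J}(iii) give $|\nu_1|\leqslant c_{d(t)}\,\varepsilon b$. By (W), $\nu_1=0$ on every such interval. As $d(t)>k$ for all small $t$, the function $\nu_1$ vanishes near $t=0$. The inner integral in \eqref{eq:moments} is therefore
\[
 \int_0^\infty e^{nt}(\nu_1'+n\nu_1)\,\ud t\;=\;\int_0^\infty(e^{nt}\nu_1)'\,\ud t\;=\;0\,.
\]
This holds for almost every $\zeta$, and (B3) is proved.
\end{proof}

\begin{theorem}\label{thm:counter}
For every $d\in\{2,3,\dots\}\cup\{\infty\}$ there is an invertible operator $A=N+Q$, with $N$ normal and $NQ=QN$, such that:
\begin{itemize}
 \item[(i)] $A$ and $A^{-1}$ are of class $\sK_k$ for all $k<d$; in particular, $\Lat A=\Lat A^{-1}$;
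 \item[(ii)] neither $A$ nor $A^{-1}$ is of class $\sK_d$;
 \item[(iii)] if $d$ is finite, then $Q^{\frac12d(d+1)+1}=\mathbb{O}$, $A^{-1}\notin\mathcal{W}(A)$, and $A\notin\mathcal{W}(A^{-1})$;
 \item[(iv)] if $d=\infty$, then $Q$ is quasinilpotent, and $A^{-1}$ lies in the weak but not in the ultraweak closure of the polynomials in $A$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $A:=B\oplus(-B^{-1})$ with $B$ as in \eqref{eq:combB}, and $N:=Z\oplus(-Z^{-1})$. The statements about $Q:=A-N$ follow from \eqref{eq:NQ}. The others follow from Propositions \ref{prop:glue} and \ref{prop:comb} and from (I)--(III).
\end{proof}

\subsection{The exact threshold}~

The order of nilpotency in Theorem \ref{thm:counter}(iii) is the least possible. The reason is the following factorisation, proved in Sect.~\ref{sec:factor}. It is essential that the constant does not depend on $J$.

\begin{lemma}\label{lem:factor}
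Let $k,r\in\mathbb{N}$ with $r\leqslant\frac12(k+1)(k+2)$. There is a constant $C_{k,r}$ with the following property. If $J$ is an operator on a Hilbert space $E$ with $J^r=\mathbb{O}$, and $g,h\in E^{(\infty)}$, then there are $g',h'\in E^{(k)}$ such that
\begin{equation}\label{eq:factor}
 \langle h',J^jg'\rangle=\langle h,J^jg\rangle\quad(0\leqslant j<r)\,,\qquad\|g'\|^2+\|h'\|^2\leqslant C_{k,r}\|g\|\,\|h\|\,.
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:positive}
Let $k,r\in\mathbb{N}$ with $r\leqslant\frac12(k+1)(k+2)$. Let $A=N+Q$ be invertible, with $N$ normal, $NQ=QN$, and $Q^r=\mathbb{O}$. If $A$ is of class $\sK_k$, then it is of class $\sK_\infty$, and in particular $A^{-1}\in\mathcal{W}(A)$.
\end{theorem}

\begin{proof}
By the spectral theorem we may write $\cH$ as a countable orthogonal sum of spaces $L^2(\Delta,\mu;E)$, over disjoint Borel sets $\Delta\subset\mathbb{C}$, with $N$ acting as multiplication by $z$. By Fuglede's theorem $Q$ commutes with the spectral projections of $N$. Hence it is the multiplication by a bounded, weakly Borel operator function $Q(z)$, with $Q(z)^r=\mathbb{O}$ almost everywhere. For every polynomial $q$ and all $g,h\in\cH^{(\infty)}$,
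\begin{equation}\label{eq:taylor}
 \langle h,q(A)g\rangle\;=\;\int\sum_{j=0}^{r-1}\frac{q^{(j)}(z)}{j!}\,\big\langle h(z),Q(z)^jg(z)\big\rangle\,\ud\mu(z)\,.
\end{equation}

Suppose that $A\notin\sK_\infty$, and take Borel representatives of $g,h\in\cH^{(\infty)}$ as in Lemma \ref{lem:dual}(ii). For each $\Delta$, consider the triples $(z,g',h')\in\Delta\times E^{(k)}\times E^{(k)}$ that satisfy \eqref{eq:factor} with $Q(z),g(z),h(z)$ in place of $J,g,h$. They form a Borel set, whose section over almost every $z$ is non-empty by Lemma \ref{lem:factor}. The Jankov--von Neumann selection theorem \cite[Theorems 18.1 and 21.10]{Kechris} provides a $\mu$-measurable choice $z\mapsto(g'(z),h'(z))$ from these sections.

The bound in \eqref{eq:factor} shows that $g',h'\in\cH^{(k)}$. By \eqref{eq:taylor}, $\langle h',A^ng'\rangle=\langle h,A^ng\rangle=\delta_{n,0}$ for all $n\in\mathbb{N}_0$. Thus $A\notin\sK_k$.
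\end{proof}

\begin{corollary}\label{cor:threshold}
For $k,r\in\mathbb{N}$ the following are equivalent:
\begin{itemize}
 \item[(i)] $A^{-1}\in\mathcal{W}(A)$ for every operator $A=N+Q$ of class $\sK_k$ with $N$ normal, $NQ=QN$, and $Q^r=\mathbb{O}$;
 \item[(ii)] $r\leqslant\frac12(k+1)(k+2)$.
\end{itemize}
\end{corollary}

\begin{proof}
Combine Theorem \ref{thm:positive} with Theorem \ref{thm:counter} for $d=k+1$.
\end{proof}

\section{Small perturbations of unitary operators}\label{sec:unitary}

\subsection{A block on a tree}~

We now construct a $2$-block that is a compact perturbation of a unitary operator. Its eigenvectors form a branching version of the tridiagonal system of Larson and Wogen \cite{LW}. That such systems may reconstruct every single vector from its formal expansion, but not every pair of vectors simultaneously, is known from \cite{KLP}; see also \cite{Pyshkin}. The role of the branching is to make the obstruction equal to arc length on $I$.

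Let $V$ be the set of dyadic subarcs of $I$. An arc $v$ of generation $|v|=n\in\mathbb{N}_0$ has $m(v)=2^{-n-1}$, and we denote its midpoint by $\zeta_v$. Each $w\in V^\circ:=V\setminus\{I\}$ has a parent $w'\in V$. For $\eta\in(0,1]$ put
\[
 \lambda_v:=(1+\eta\,4^{-|v|})\,\zeta_v\,,\qquad\widetilde{\lambda}_w:=(1+2\eta\,4^{-|w|})\,\zeta_w\,,\qquad a_w:=\eta\,|w|^2\,,
\]
where $v\in V$ and $w\in V^\circ$. The numbers $\lambda_v,\widetilde{\lambda}_w$ are pairwise distinct. They form a set $\Lambda$ outside $\overline{\mathbb{D}}$ whose set of accumulation points is $I$.

For a function $x$ on $V$ let $(Dx)_w:=a_w(x_w-x_{w'})$. Let $\cH:=\ell^2(V)\oplus\ell^2(V^\circ)$. The map $S(x,\widetilde{x}):=(x,\widetilde{x}+Dx)$ is a bijection of the finitely supported vectors of $\cH$. On such vectors define, for $\phi$ holomorphic in a neighbourhood of $\overline{\Lambda}$,
\[
 \pi(\phi)\;:=\;S\,\big(\mathrm{diag}\,\phi(\lambda_v)\oplus\mathrm{diag}\,\phi(\widetilde{\lambda}_w)\big)\,S^{-1}\,.
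\]
The first component of $\pi(\phi)(x,\widetilde{x})$ has entries $\phi(\lambda_v)x_v$, and the second has entries
\begin{equation}\label{eq:pi}
 \phi(\widetilde{\lambda}_w)\,\widetilde{x}_w+a_w\big(\phi(\lambda_w)-\phi(\widetilde{\lambda}_w)\big)\,x_w-a_w\big(\phi(\lambda_{w'})-\phi(\widetilde{\lambda}_w)\big)\,x_{w'}\,.
\end{equation}
As $\phi$ is Lipschitz on $\overline{\Lambda}$, the coefficients of $x_w$ and $x_{w'}$ are $O(\eta|w|^22^{-|w|})$. The map $x\mapsto(x_{w'})_w$ has norm $\sqrt2$. Thus $\pi(\phi)$ extends to a bounded operator on $\cH$, given by the same formulas, and $\pi$ is a unital homomorphism.

Let $B:=\pi(z)$. Every point of $\Lambda$ is an eigenvalue of $B$, and $\pi((z-\omega)^{-1})$ inverts $B-\omega\mathbbm{1}$ for $\omega\notin\overline{\Lambda}$. Hence $\sigma(B)=\overline{\Lambda}$. Moreover $\phi(B)=\pi(\phi)$, since the two operators agree on the images under $S$ of the basis vectors, which are eigenvectors with dense span. In particular, the Riesz projection $P_\lambda$ of $B$ at each $\lambda\in\Lambda$ has rank one.

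Let $Z$ now be the unitary operator $\mathrm{diag}\,\zeta_v\oplus\mathrm{diag}\,\zeta_w$. There are $2^n$ arcs of generation $n$, and $\sum_n2^n(n^22^{-n})^p<\infty$ for $p>1$. Thus \eqref{eq:pi}, with $\phi(z)=z^{\pm1}$, gives
\begin{equation}\label{eq:schatten}
 \|B-Z\|_p+\|B^{-1}-Z^{-1}\|_p\;\leqslant\;C_p\,\eta\,,\qquad p>1\,,
\end{equation}
with $C_p$ independent of $\eta$.

\begin{lemma}\label{lem:synthesis}
Every $g\in\cH$ lies in the closed span of $\{P_\lambda g\,|\,\lambda\in\Lambda\}$.
\end{lemma}

\begin{proof}
Let $g=(x,\widetilde{x})$, and let $h=(y,\widetilde{y})$ be orthogonal to all $P_\lambda g$. We must show that $\langle h,g\rangle=0$. By \eqref{eq:pi}, the orthogonality at $\widetilde{\lambda}_w$ reads
\begin{equation}\label{eq:edge}
 \overline{\widetilde{y}_w}\,(Dx)_w\;=\;\overline{\widetilde{y}_w}\,\widetilde{x}_w\,,\qquad w\in V^\circ\,.
\end{equation}

We use a truncation familiar from the theory of Dirichlet forms. For $\tau>0$ let $T_\tau(z):=z\max\{0,1-\tau/|z|\}$, with $T_\tau(0):=0$. This map is $1$-Lipschitz on $\mathbb{C}$, being the identity minus the nearest-point projection onto a disc. The function $x^\tau:=T_\tau\circ x$ has the form $x^\tau_v=\psi_vx_v$ with $\psi$ finitely supported, because $x\in\ell^2(V)$. Since $\sum_v\psi_vP_{\lambda_v}g=(x^\tau,Dx^\tau)$, we obtain
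\[
 \sum_v\overline{y_v}\,x^\tau_v+\sum_w\overline{\widetilde{y}_w}\,(Dx^\tau)_w\;=\;0\,.
\]
Here $|x^\tau_v|\leqslant|x_v|$ and $|(Dx^\tau)_w|\leqslant|(Dx)_w|$. By \eqref{eq:edge}, the terms of the two sums are dominated by the summable families $|y_vx_v|$ and $|\widetilde{y}_w\widetilde{x}_w|$. Letting $\tau\to0$ and using \eqref{eq:edge} once more gives $\langle h,g\rangle=0$.
\end{proof}

\begin{proposition}\label{prop:tree}
The operator $B=\pi(z)$ is a $2$-block.
\end{proposition}

\begin{proof}
Property (B1) follows from $\sigma(B)=\overline{\Lambda}$.

For (B2), let $\gamma_n:=2^{-n/2}(n+1)^{-1}$. For $i\in\{0,1\}$ define $x^i\in\ell^2(V)$ by $x^i_v:=\gamma_{|v|}$ if $|v|\equiv i$ modulo $2$, and $x^i_v:=0$ otherwise. Set
\[
 \widetilde{y}^{\,i}_w\;:=\;\frac{m(w)}{a_w\,(x^i_w+x^i_{w'})}\,.
\]
For $|w|=n$ this is at most $2^{-n/2}(n+1)/(\eta n^2)$, so $\widetilde{y}^{\,i}\in\ell^2(V^\circ)$. Of the two numbers $x^i_w$ and $x^i_{w'}$ exactly one is non-zero, and their roles are exchanged when $i$ changes. Hence
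\[
 \sum_{i}a_w\,\widetilde{y}^{\,i}_w\,x^i_w\;=\;\sum_{i}a_w\,\widetilde{y}^{\,i}_w\,x^i_{w'}\;=\;m(w)\,.
\]
Let $y^0$ equal $m(I)$ at the root $I$ and zero elsewhere, and let $y^1:=0$. With $g_i:=(x^i,0)$ and $h_i:=(y^i,\widetilde{y}^{\,i})$, formula \eqref{eq:pi} gives
\[
 \begin{split}
 \sum_i\langle h_i,\phi(B)g_i\rangle\;&=\;m(I)\,\phi(\lambda_I)+\sum_{w\in V^\circ}m(w)\big(\phi(\lambda_w)-\phi(\lambda_{w'})\big)\\
 &=\;\lim_{n\to\infty}\sum_{|v|=n}m(v)\,\phi(\lambda_v)\;=\;\int_I\phi\,\ud m\,,
 \end{split}
\]
because the series telescopes from one generation to the next. The integer powers of $z$ yield (B2).

For (B3), let $g,h\in\cH$ satisfy the growth condition. The series $\sum_{n\geqslant0}\omega^{-n-1}\langle h,B^ng\rangle$ is then holomorphic for $|\omega|>1$. It equals $\langle h,(\omega\mathbbm{1}-B)^{-1}g\rangle$ for large $|\omega|$, hence on the connected set $\{|\omega|>1\}\setminus\Lambda$. All the residues $\langle h,P_\lambda g\rangle$ therefore vanish, and so do $\langle h,P_\lambda B^ng\rangle=\lambda^n\langle h,P_\lambda g\rangle$. Lemma \ref{lem:synthesis}, applied to $B^ng$, gives $\langle h,B^ng\rangle=0$.
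\end{proof}

\subsection{Counterexamples near a given unitary operator}~

\begin{theorem}\label{thm:unitary}
Let $U$ be a unitary operator with $\sigma(U)=\mathbb{T}$, let $1<p<\infty$, and let $\delta>0$. There is an invertible operator $A$ with $\|A-U\|_p<\delta$ such that:
\begin{itemize}
 \item[(i)] $A$ and $A^{-1}$ are of class $\sK_1$, and neither is of class $\sK_2$;
 \item[(ii)] every closed invariant subspace of $A$ is the closed span of the eigenvectors of $A$ that it contains.
\end{itemize}
\end{theorem}

\begin{proof}
Let $A_1:=B\oplus(-B^{-1})$ with $B$ as in Proposition \ref{prop:tree}. It satisfies (i) by Proposition \ref{prop:glue}.

The complement of $\sigma(A_1)$ has two components, one containing $0$ and one unbounded. By Runge's theorem, the rank-one Riesz projections $P_\lambda\oplus\mathbb{O}$ and $\mathbb{O}\oplus P_\lambda$ of $A_1$ are norm limits of polynomials in $A_1$ and $A_1^{-1}$. By (i), they preserve every element of $\Lat A_1$. Lemma \ref{lem:synthesis} now shows that $A_1$ satisfies (ii).

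It remains to bring $A_1$ close to $U$ by a unitary conjugation. Let $U_1:=Z\oplus(-Z^{-1})$. By \eqref{eq:schatten} we can choose $\eta$ so that $\|A_1-U_1\|_p<\delta/3$. Write $U=e^{\ii H}$ with $H$ bounded and self-adjoint. The Weyl--von Neumann--Kuroda theorem \cite[Theorem X.2.3]{Kato} gives a self-adjoint $H_0$, with an orthonormal basis of eigenvectors, such that $\|H-H_0\|_p<\delta/3$. By Duhamel's formula, $U_0:=e^{\ii H_0}$ satisfies $\|U-U_0\|_p<\delta/3$.

Both $U_0$ and $U_1$ are diagonal with essential spectrum $\mathbb{T}$, so every open arc contains infinitely many diagonal entries of each. We match their eigenbases by taking the two bases in turn. At step $j\in\mathbb{N}$, pair the first unmatched vector of one basis with an unmatched vector of the other whose eigenvalue is within $2^{-j}\delta/3$. This defines a unitary $Y$ with $\|YU_1Y^*-U_0\|_1\leqslant\delta/3$. The operator $A:=YA_1Y^*$ has all the required properties.
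\end{proof}

\begin{remark}
The assumption $\sigma(U)=\mathbb{T}$ is necessary. Without it, a ray from the origin misses the spectrum of every operator close enough to $U$, and all such operators are of class $\sK_\infty$ by (IV). The construction does not reach $p=1$, and we make no claim about that case.
\end{remark}

\section{Consequences for GMRES}\label{sec:gmres}

The $n$-th GMRES iterate for \eqref{eq:problem} is the vector $f_n$ that minimises $\|g-Af_n\|$ in $\mathrm{span}\{g,Ag,\dots,A^{n-1}g\}$. When applied to $A^{(k)}$, the algorithm treats $k$ data with a common polynomial and is known as \emph{global} GMRES \cite{JMS}.

\begin{corollary}\label{cor:gmres}
Let $A$ be the operator of Theorem \ref{thm:counter} for a finite $d$, or the operator of Theorem \ref{thm:unitary}, in which case put $d=2$.
\begin{itemize}
 \item[(i)] For any family of fewer than $d$ data, the global GMRES iterates converge in norm to the solutions. In particular, GMRES converges for every single datum.
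 \item[(ii)] There are data $g_1,\dots,g_d$ with $\sum_i\|g_i\|^2=1$ such that
 \[
  \sum_{i=1}^d\|g_i-A\,q(A)g_i\|^2\;\geqslant\;1\qquad\textrm{for every polynomial }q\,,
 \]
 and for which all the global GMRES iterates are zero.
\end{itemize}
\end{corollary}

\begin{proof}
In the notation of the proof of Lemma \ref{lem:dual}, the residual norms decrease to the distance from $g$ to $\mathcal{M}_g$. For fewer than $d$ data this distance is zero, and $\|f-f_n\|\leqslant\|A^{-1}\|\,\|g-Af_n\|$ gives (i). For (ii), take $g\in\cH^{(d)}$ as in Lemma \ref{lem:dual}(iii). Then $\|g-Aq(A)g\|^2=1+\|Aq(A)g\|^2$, which is minimal only when $q(A)g=0$.
\end{proof}

\begin{remark}
For matrices it is known that, at a fixed step, a polynomial adapted to the datum can do better in the worst case than any polynomial chosen in advance \cite{FJKM,Toh}. That gap closes once the number of steps reaches the dimension. Corollary \ref{cor:gmres} shows that on Hilbert space it can become the difference between convergence and permanent stagnation, even for operators with condition number arbitrarily close to one.
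\end{remark}

\appendix

\section{Some facts on nilpotent operators}

\subsection{The matrices $J_d(\varepsilon)$}\label{sec:matrices}~

The construction is a finite-dimensional form of Wogen's device \cite{Wogen}, in which a weighted shift with rapidly decreasing weights places prescribed matrices in a corner of its successive powers.

\begin{proof}[Proof of Lemma \ref{lem:J}]
Put $M:=\frac12d(d+1)$ and $\theta:=\varepsilon^d$, and let $e_1,\dots,e_d$ be the canonical basis of $\mathbb{C}^d$. Let $X_1:=\mathbbm{1}$, and let $X_2,\dots,X_M$ enumerate the matrices
\[
 |e_a\rangle\langle e_b|\quad(a<b)\,,\qquad|e_a\rangle\langle e_a|-|e_1\rangle\langle e_1|\quad(a\geqslant2)\,,
\]
where $|u\rangle\langle v|$ is the map $w\mapsto\langle v,w\rangle u$. All the $X_j$ have norm one, and $\tr X_j=0$ for $j\geqslant2$.

Let $E_d$ be the sum of $M+1$ copies of $\mathbb{C}^d$, labelled $0,\dots,M-1$ and $*$. Define
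\[
 J(v_0,\dots,v_{M-1};v_*)\;:=\;\Big(0,\theta v_0,\theta^2v_1,\dots,\theta^{M-1}v_{M-2};\ \sum_{i=0}^{M-1}\theta^iX_{i+1}v_i\Big)\,.
\]
For $j\geqslant1$ the only non-zero blocks of $J^j$ are $\theta^{n_j+ij+1}\mathbbm{1}$, from copy $i$ to copy $i+j\leqslant M-1$, and $\theta^{n_j+ij}X_{i+j}$, from copy $i\leqslant M-j$ to copy $*$. Consequently $J^{M+1}=\mathbb{O}$, and
\begin{equation}\label{eq:powers}
 J^j=\theta^{n_j}(\widehat{X}_j+R_j)\,,\qquad\|R_j\|\leqslant\theta+\sum_{i\geqslant1}\theta^{ij}\leqslant3\theta\,,\qquad1\leqslant j\leqslant M\,,
\end{equation}
where $\widehat{X}_j$ has the single block $X_j$, from copy $0$ to copy $*$. This proves (i).

Let the $a$-th component of $x_d$ be $d^{-1/2}e_a$ placed in copy $0$, and let that of $y_d$ be $d^{-1/2}e_a$ placed in copy $*$. Then $\langle x_d,J^jx_d\rangle=\delta_{j,0}$ and $\langle y_d,x_d\rangle=0$. For $1\leqslant j\leqslant M$ one has $\langle y_d,J^jx_d\rangle=\theta^{n_j}d^{-1}\tr X_j=\delta_{j,1}$. This proves (ii).

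For (iii), assume that $\|g\|=\|h\|=1$ and set $G:=\sum_{i=1}^k|g_{i,0}\rangle\langle h_{i,*}|$, where the second index denotes the copy. Then $\|G\|\leqslant1$ and $\langle h,\widehat{X}_jg\rangle=\tr(X_jG)$. The hypothesis and \eqref{eq:powers} give $|\tr(X_jG)|\leqslant3\theta$ for $j\geqslant2$, that is,
\[
 |G_{ba}|\leqslant3\theta\quad(b>a)\,,\qquad|G_{aa}-G_{11}|\leqslant3\theta\,.
\]
The matrix $G$ has rank at most $k<d$. In the expansion of its determinant, every term other than the diagonal one contains an entry below the diagonal. Thus
\[
 0\;=\;\det G\;=\;G_{11}^{\,d}+O(\theta)\,,
\]
with a constant depending only on $d$. It follows that $G_{11}=O(\varepsilon)$ and $\tr G=O(\varepsilon)$. Finally, $|\langle h,Jg\rangle|\leqslant|\tr G|+3\theta$ by \eqref{eq:powers}.
\end{proof}

\subsection{Factorisation of functionals}\label{sec:factor}~

By a \emph{$k$-seminorm} on the operators on a Hilbert space $E\neq\{0\}$ we mean an expression
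\begin{equation}\label{eq:seminorm}
 \rho(T)\;=\;\Big(\sum_{i\leqslant a}\|Tx_i\|^2+\sum_{i>a}\|T^*x_i\|^2\Big)^{1/2}\,,
\end{equation}
where $0\leqslant a\leqslant k$ and $x_1,\dots,x_k$ are unit vectors. The next Lemma uses a maximal-rank argument of the kind found in the study of reflexivity of finite-dimensional operator spaces; compare \cite{Azoff,LiPan}.

\begin{lemma}\label{lem:separate}
Let $k\in\mathbb{N}_0$. There is $c>0$, depending only on $k$, with the following property. For every linear space $\cS$ of operators on a Hilbert space $E\neq\{0\}$ with $\dim\cS<\frac12(k+1)(k+2)$, some $k$-seminorm satisfies $\rho(T)\geqslant c\|T\|$ for all $T\in\cS$.
\end{lemma}

\begin{proof}
First let $E$ be finite-dimensional. We show by induction on $k$ that at most $k$ conditions of the form $Tx=0$ or $T^*x=0$ suffice to force $T=\mathbb{O}$ in $\cS$. This is trivial if $\cS=\{\mathbb{O}\}$, which covers $k=0$.

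Otherwise choose $x$ for which $R:=\cS x$ has the largest possible dimension $s\geqslant1$, and let $\cS':=\{T\in\cS\,|\,Tx=0\}$. If $s\geqslant k+1$, then $\dim\cS'<\frac12k(k+1)$, and we apply the inductive hypothesis to $\cS'$.

Assume then that $s\leqslant k$. Every $T\in\cS'$ has range in $R$. Indeed, choose $T_1,\dots,T_s\in\cS$ such that the $T_ix$ form a basis of $R$. If $Tv\notin R$ for some $v$, then for small $\tau\neq0$ the space $\cS(x+\tau v)$ contains the $s+1$ independent vectors $T_i(x+\tau v)$ and $Tv$, against the maximality of $s$. There are now two cases.
\begin{itemize}
 \item Some line $\mathbb{C}u\subset R$ is not the range of any element of $\cS'$. Then we impose $Tx=0$, and $T^*y=0$ for $y$ in a basis of $R\ominus\mathbb{C}u$. These $s$ conditions force $T=\mathbb{O}$.
 \item Every line in $R$ is the range of an element of $\cS'$. Choose $s$ such rank-one operators whose ranges span $R$. For $v$ outside their kernels, $\cS v\supset R$, hence $\cS v=R$. Such $v$ are dense, so every $T\in\cS$ has range in $R$. The $s$ conditions $T^*y=0$, for $y$ in a basis of $R$, force $T=\mathbb{O}$.
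\end{itemize}
This completes the induction. Thus some $k$-seminorm is bounded below on the unit sphere of $\cS$. The same seminorm works, with half the constant, for all nearby subspaces of the same dimension. By compactness of the Grassmannians, the constant can be taken to depend only on $k$ and $\dim E$.

Now let $E$ be arbitrary and $n:=\dim\cS\geqslant1$. The unit sphere of $\cS$ has a $\frac14$-net with at most $9^{2n}$ elements. For each element $T$ of the net choose unit vectors $u,v$ with $|\langle v,Tu\rangle|\geqslant\frac34$, and let $E_0$ be the span of all these vectors. Then $\dim E_0\leqslant2\cdot9^{2n}$, and the compression $T_0$ of any $T\in\cS$ to $E_0$ satisfies $\|T_0\|\geqslant\frac12\|T\|$. For a $k$-seminorm with vectors in $E_0$ one has $\rho(T)\geqslant\rho(T_0)$. The finite-dimensional case, applied to the compressions, gives a constant depending only on $k$.
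\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:factor}]
We may assume that $E\neq\{0\}$. The space $\cS:=\mathrm{span}\{J,\dots,J^{r-1}\}$ has dimension less than $\frac12(k+1)(k+2)$. Take $\rho$ and $c$ from Lemma \ref{lem:separate}. We claim that
\begin{equation}\label{eq:unital}
 \rho(\alpha\mathbbm{1}+T)\;\geqslant\;c'\,\|\alpha\mathbbm{1}+T\|\,,\qquad\alpha\in\mathbb{C}\,,\ T\in\cS\,,
\end{equation}
with $c'>0$ depending only on $k$ and $r$.

If $2\sqrt{k}\,|\alpha|\leqslant c\|T\|$, this follows from $\rho(\alpha\mathbbm{1}+T)\geqslant c\|T\|-\sqrt{k}\,|\alpha|\geqslant\frac c2\|T\|$. Otherwise $\alpha\neq0$ and $\|T/\alpha\|\leqslant2\sqrt{k}/c$. Since $T^r=\mathbb{O}$, the inverse $\alpha^{-1}\sum_{j<r}(-T/\alpha)^j$ of $\alpha\mathbbm{1}+T$ has norm at most $C'/|\alpha|$, with $C'=C'(k,r)$. Hence $\rho(\alpha\mathbbm{1}+T)\geqslant|\alpha|/C'$, and \eqref{eq:unital} follows again.

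By \eqref{eq:unital}, the functional $T\mapsto\langle h,Tg\rangle$ on $\mathbb{C}\mathbbm{1}+\cS$ is bounded by $L\rho(T)$, where $L:=\|g\|\,\|h\|/c'$. In the notation of \eqref{eq:seminorm}, the Riesz representation theorem gives vectors $y_1,\dots,y_k\in E$ with $\sum_i\|y_i\|^2\leqslant L^2$ and
\[
 \langle h,Tg\rangle\;=\;\sum_{i\leqslant a}\langle y_i,Tx_i\rangle+\sum_{i>a}\langle x_i,Ty_i\rangle\,,\qquad T\in\mathbb{C}\mathbbm{1}+\cS\,.
\]
In the $i$-th term rescale the two vectors by reciprocal positive factors so that both have norm $\|y_i\|^{1/2}$, replacing both by zero if $y_i=0$. The resulting $g',h'\in E^{(k)}$ satisfy \eqref{eq:factor} with $C_{k,r}=2\sqrt{k}/c'$.
\end{proof}

\end{document}
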